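# Reward-Predictive Clustering at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

State abstractions that predict reward sequences can be computed by repeatedly clustering states according to their successor features. Previous work proved that this iteration converges for discount factors $\gamma<1/2$, where each round can only split clusters. At larger discount factors a round can merge states with different rewards, and rewards are never consulted again. Here, we show that the iteration repairs these mistakes by itself. If successor features are clustered with an L1 tolerance below

$$
\varepsilon^*(\gamma)=\max\left\{\frac{2(1-2\gamma)}{1-\gamma},\ \frac{2}{1+3\gamma}\right\},
$$

then the iteration stops, and its output separates every pair of states that was separated in any earlier round. This threshold is exact for every $\gamma\in(0,1)$. In particular, $1/2$ is the largest tolerance that is safe for all discount factors and all numbers of states. We also determine the threshold for the Euclidean norm, which is zero for $\gamma\ge1/2$.

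## 1 Introduction

A reinforcement-learning agent can generalize more quickly if it treats states with the same future as one latent state. The reward-predictive clustering algorithm of Lehnert, Frank, and Littman (2022) constructs such latent states iteratively. It first groups states by one-step rewards. It then computes the Successor Features (SFs) of the current clustering, regroups the states by these vectors, and repeats until the clustering no longer changes.

Rewards enter this procedure only once. Afterwards, anything the algorithm remembers about them has to be carried by the SFs. To guarantee that nothing is lost, Lehnert et al. impose a *matching condition* on the discount factor $\gamma$ and the cluster threshold $\varepsilon_\psi$:

$$
\gamma<\frac12\qquad\text{and}\qquad 0<\varepsilon_\psi<\frac23\cdot\frac{1-2\gamma}{1-\gamma}. \tag{1}
$$

Under this condition a state's current cluster outweighs its entire discounted future, so clusters are never merged. The effective horizon is then shorter than two time steps. Lehnert et al. report that much larger discount factors worked in their simulations, but to our knowledge their theorem remains the only guarantee for this iteration.

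In this article, we ask what happens once merging is possible. Can the algorithm forget the rewards, and can it run forever? We find that neither happens below an explicit tolerance, and that the algorithm can forget at this tolerance. The tolerance stays above $1/2$ as $\gamma\to1$, although SF vectors have L1 norm $1/(1-\gamma)$. The usual argument for partition refinement is unavailable, because the clusterings need not be nested and their size need not increase in each round.

We first illustrate merging and recovery on a four-state task. We then state the convergence theorem and examine how it depends on the norm and on the accuracy of the SFs. Complete proofs are given in the appendices.

## 2 Successor features of a clustering

Consider a Markov Decision Process (MDP) with states $\mathcal S$, finitely many actions, transition kernels $P_a$, and expected rewards $r(s,a)$. A *clustering* $c$ is a partition of $\mathcal S$. We write $c(s)$ for the cluster containing $s$, $|c|$ for the number of clusters, and $e_{c(s)}$ for the corresponding one-hot row vector. A clustering $c'$ *refines* $c$ if every cluster of $c$ is a union of clusters of $c'$.

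A clustering is a *bisimulation* if, under every action, states in the same cluster have equal rewards and equal probabilities of entering each cluster (Givan et al., 2003). Such a clustering suffices to predict the expected rewards of any action sequence. We denote the coarsest bisimulation by $c^*$ and assume that it has a finite number $n$ of clusters.

For $\gamma\in(0,1)$, the SFs (Dayan, 1993; Barreto et al., 2017) of a clustering are

$$
\psi_c(s,a)=\mathbb E\left[\sum_{j=0}^\infty\gamma^j e_{c(s_j)}\,\middle|\,s_0=s,\ a_0=a\right], \tag{2}
$$

where all actions after the first are selected uniformly at random. We omit $a$ in tasks with a single action.

### 2.1 Merging and recovery in the Crossing task

The *Crossing task* has one action, four states, and a parameter $\delta\in[0,1]$.

| State | Reward | Next state |
|---|---|---|
| $s$ | 1 | $x_0$ with probability $\delta$, otherwise $t$ |
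| $t$ | 0 | $x_1$ with probability $\delta$, otherwise $s$ |
| $x_0$ | 0 | $x_0$ |
| $x_1$ | 1 | $x_1$ |

No two of these states are bisimilar. Subtracting the Bellman equations at $s$ and $t$ gives, for every clustering $c$,

$$
\psi_c(s)-\psi_c(t)=\frac{e_{c(s)}-e_{c(t)}+b\,(e_{c(x_0)}-e_{c(x_1)})}{1+\gamma(1-\delta)},
\qquad b=\frac{\gamma\delta}{1-\gamma}. \tag{3}
$$

If $\gamma\ge1/2$, we can choose $\delta$ so that $b=1$. For the reward clustering $c_1=\{\{s,x_1\},\{t,x_0\}\}$, the numerator then vanishes. Even with exact SFs and zero tolerance, the next clustering is

$$
c_2=\{\{s,t\},\{x_0\},\{x_1\}\},
$$

which merges a rewarding state with a non-rewarding one.

The numerator does not vanish for $c_2$, so the following round separates $s$ and $t$ again. Their different rewards could only be cancelled by different futures, and the next round detects those futures. We will show that such a recovery takes place in every MDP.

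## 3 Iterative clustering without refinement

To cover different clustering routines and approximation errors at once, we allow any sequence of clusterings that respects a tolerance.

**Definition 1 (Run).** An *$\varepsilon$-run* is a sequence of clusterings $c_1,c_2,\dots$ with the following properties.

1. If $c_{i+1}(s)=c_{i+1}(t)$, then $\|\psi_{c_i}(s,a)-\psi_{c_i}(t,a)\|_1\le\varepsilon$ for every action $a$.
2. No $c_i$ separates two bisimilar states.

The run *stops* at the first index $T$ with $c_{T+1}=c_T$, and its *output* is $c_T$.

Lehnert et al. assume that SF estimates are accurate to $\varepsilon_\psi/2$, and they cluster these estimates with threshold $\varepsilon_\psi$. In the L1 norm, this gives the first property with $\varepsilon=2\varepsilon_\psi$. The second property is their Reward-predictive Splitting Property. We require both on the whole state space, and do not study generalization from a data set to unobserved states.

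The second property lets us pass to the bisimulation quotient, so from now on $|\mathcal S|=n$. Let $P$ be the average of the matrices $P_a$, and let

$$
R=(I-\gamma P)^{-1}=\sum_{j\ge0}\gamma^jP^j.
$$

For a set of states $A$, the function $R\mathbf 1_A$ gives the expected discounted number of visits to $A$ from each start state.

### 3.1 Recovering earlier clusterings

The case $\varepsilon=0$ shows why recovery should be expected. Let $V_c$ be the space of functions that are constant on the clusters of $c$. Each round ensures $RV_{c_i}\subseteq V_{c_{i+1}}$. If the run stops, then $RV_{c_T}=V_{c_T}$ because $R$ is invertible. Applying $R^{-1}$ repeatedly gives $V_{c_i}\subseteq V_{c_T}$ for all $i\le T$.

With a positive tolerance, each application of $R^{-1}$ can amplify errors. We avoid this accumulation by rounding. We show that if $c_T$ refines $c_{i+1}$, then the indicator of each cluster of $c_i$ is at uniform distance less than $1/2$ from $V_{c_T}$. An indicator with this property belongs to $V_{c_T}$ exactly. Consequently, the argument moves backwards through the run without any loss.

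### 3.2 Excluding cycles

Below the threshold, the number of clusters never decreases. It can, however, stay the same while the clustering changes. We call such a round *lateral*.

For example, consider the deterministic chain $u_1\to u_2\to u_3$ with $u_3$ absorbing, clustered as $\{\{u_2\},\{u_1,u_3\}\}$. The SFs of $u_1$ and $u_2$ are $2(1-\gamma)$ apart. At this tolerance the next clustering may be $\{\{u_1,u_2\},\{u_3\}\}$. Lateral rounds are therefore possible at any fixed positive tolerance when $\gamma$ is close enough to one.

We show that every cluster created in a lateral round either strictly contains a discarded cluster or is visited at least twice as often as one. The least visited of the changing clusters thus make progress in one direction, which rules out a cycle.

### 3.3 Convergence for every discount factor

Define

$$
\varepsilon^*(\gamma)=
\max\left\{\frac{2(1-2\gamma)}{1-\gamma},\ \frac{2}{1+3\gamma}\right\}. \tag{4}
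$$

The first term is the larger one for $\gamma<1/3$, and the second for $\gamma>1/3$.

**Theorem 1 (Convergence).** Let $\gamma\in(0,1)$.

**(a)** If $0\le\varepsilon<\varepsilon^*(\gamma)$, then every $\varepsilon$-run stops, and its output refines each of $c_1,\dots,c_T$.

**(b)** In this case $T\le(n+1)^{2h}$, where $h=1+\lfloor\log_2\frac1{1-\gamma}\rfloor$. If also $\varepsilon<2(1-\gamma)$, then $T\le n$. This extra condition holds automatically when $\gamma\le2/3$.

**(c)** If $\varepsilon\ge\varepsilon^*(\gamma)$, then some $\varepsilon$-run on a four-state MDP starts at the reward clustering and outputs a cluster containing states with rewards zero and one.

For the algorithm of Lehnert et al. in the L1 norm, condition (1) can therefore be replaced by $\varepsilon_\psi<\varepsilon^*(\gamma)/2$. In particular, $\varepsilon_\psi\le1/4$ suffices for every discount factor. The output is an approximate bisimulation with no more latent states than $c^*$.

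**Corollary 1 (Output).** Suppose $\varepsilon<\varepsilon^*(\gamma)$ and, for each action, rewards differ by at most $\varepsilon_r$ within each cluster of $c_1$. Then $|c_T|\le n$. For every action $a$ and all $s,t$ with $c_T(s)=c_T(t)$,

$$
|r(s,a)-r(t,a)|\le\varepsilon_r
\qquad\text{and}\qquad
\sum_{B\in c_T}|P_a(s,B)-P_a(t,B)|\le\frac{12\varepsilon}{\gamma}.
$$

If $\varepsilon=\varepsilon_r=0$, then $c_T=c^*$ and $T\le n$.

Appendix A proves parts (a) and (b) and the corollary. Appendix B proves part (c).

## 4 Limits of recovery

For small discount factors, merging can be prevented in either the L1 or the Euclidean norm. Recovery is more sensitive to how SFs are compared and computed.

### 4.1 Clustering with the Euclidean norm

Lehnert et al. introduce their norm as the Euclidean norm, while their separation lemma uses the L1 distance between one-hot vectors. The two readings have different answers. A *Euclidean $\varepsilon$-run* is defined by using the L2 norm in Definition 1.

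**Theorem 2 (Euclidean Threshold).** Let

$$
\varepsilon_2^*(\gamma)=\sqrt2\,\max\left\{0,\frac{1-2\gamma}{1-\gamma}\right\}.
$$

**(a)** If $\varepsilon<\varepsilon^*_2(\gamma)$ or $\varepsilon\le1/(2\sqrt n)$, then every Euclidean $\varepsilon$-run stops, and its output refines all earlier clusterings.

**(b)** If $\varepsilon>\varepsilon_2^*(\gamma)$, then some Euclidean $\varepsilon$-run starts at the reward clustering and outputs a cluster containing states with rewards zero and one. For $\gamma>1/2$ and every $m\ge1$, this happens with $n=3m+2$ and $\varepsilon=\sqrt{2/m}$.

In the Euclidean norm, $\gamma=1/2$ is thus a real barrier. Above it, the safe tolerance is of order $n^{-1/2}$. The construction in Appendix B spreads the futures of two merged states over many clusters, which makes their Euclidean distance small while their L1 distance remains large.

### 4.2 Clustering with a latent model

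Like the theorem of Lehnert et al., Theorem 1 requires estimates that are close to the SFs in (2). Their algorithm obtains its estimates from a latent model. For a single action, they are

$$
\widehat\psi_c(s)=e_{c(s)}+\gamma f(s)(I-\gamma\widehat M)^{-1},
$$

where $f(s)$ predicts the distribution of the next cluster and $\widehat M$ is the empirical cluster-to-cluster transition matrix. For $\gamma>1/2$, an exact predictor $f$ cannot replace the accuracy requirement.

Consider the Crossing task with $\delta=0$. Suppose that, in each cluster of $c_1$, a fraction $1/(2\gamma)$ of the transitions in the data start at the absorbing state. For $d=e_{c_1(s)}-e_{c_1(t)}$, we have

$$
d\widehat M=(1/\gamma-1)d,\qquad d(I-\gamma\widehat M)^{-1}=d/\gamma,\qquad f(s)-f(t)=-d.
$$

Hence $\widehat\psi_{c_1}(s)=\widehat\psi_{c_1}(t)$, and the estimates at $x_1$ and $x_0$ differ from this vector by $d$ and $-d$. Grouping equal estimates gives $c_2$. No transition leaves a cluster of $c_2$, so the algorithm stops with $s$ and $t$ merged.

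## 5 Discussion

The closest earlier result is the convergence theorem of Lehnert et al. (2022). The first term in (4) comes from their separation argument. The second term, the proof of termination without refinement, and the matching counterexamples are the contributions of this article.

Lehnert and Littman (2020) connect SFs to bisimulation and relate SF errors to transition errors. The transition bound in Corollary 1 is a calculation of the same kind. They also observe that the invertibility of $R$ allows transitions to be reconstructed from the successor representation. More recently, Mustakim and Lehnert (2026) use visitation frequencies to weight the errors of an abstraction. These results concern the quality of a given representation, whereas we study a sequence in which each representation determines the next.

Block splitting (Givan et al., 2003) and its approximate versions (Dean et al., 1997; Kiefer and Tang, 2021) subdivide existing clusters, so they retain earlier distinctions by construction. Reward-predictive clustering can be modified in the same way by intersecting each new clustering with the previous one. Section 4 gives two settings in which this safeguard is needed. Theorem 1 identifies exactly when SFs in the L1 norm make it unnecessary. Our compression guarantee is relative to $c^*$. We do not claim to find the smallest approximate abstraction, a problem that Kiefer and Tang show to be NP-hard for their notion of approximation.

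Recovery also has a cost. On a finite state space, the proof of Theorem 1(a) does not use the second property of Definition 1. If a prediction error separates two bisimilar states in even one round, then the output separates them too, even if they were reunited in between. Below the threshold, further iterations therefore cannot remove spurious latent states. This requires a separate operation, such as the filter used by Lehnert et al.

One quantitative question remains open. For $\gamma>2/3$ and $2(1-\gamma)\le\varepsilon<\varepsilon^*(\gamma)$, our bound on the number of rounds is polynomial in $n$ for fixed $\gamma$, but its degree grows logarithmically with the horizon. We do not know whether the degree can be bounded by a constant.

## 6 Conclusion

We determined the exact tolerance below which clustering by successor features stops and preserves reward information. In the L1 norm this tolerance exceeds $1/2$ at every discount factor. Individual rounds may merge states that ought to be distinguished, but below the threshold every such merge is undone before the algorithm stops.

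## References

- A. Barreto, W. Dabney, R. Munos, J. J. Hunt, T. Schaul, H. van Hasselt, and D. Silver. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- P. Dayan. Improving generalization for temporal difference learning: The successor representation. *Neural Computation*, 1993.
- T. Dean, R. Givan, and S. Leach. Model reduction techniques for computing approximately optimal solutions for Markov decision processes. *UAI*, 1997.
- R. Givan, T. Dean, and M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 2003.
- P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 1966.
- S. Kiefer and Q. Tang. Approximate bisimulation minimisation. *FSTTCS*, 2021.
- L. Lehnert, M. J. Frank, and M. L. Littman. Reward-predictive clustering. arXiv:2211.03281, 2022.
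- L. Lehnert and M. L. Littman. Successor features combine elements of model-free and model-based reinforcement learning. *JMLR*, 2020.
- N. Mustakim and L. Lehnert. Smaller abstract state spaces enable cross-scale generalization in reinforcement learning. arXiv:2605.20272, 2026.
- A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

## Appendix A: Convergence proof

We use two classical theorems.

- **Brouwer.** A continuous map from a nonempty compact convex subset of $\mathbb R^k$ to itself has a fixed point.
- **Borsuk–Ulam.** If $l<k$, a continuous odd map from the unit sphere of $\mathbb R^k$ to $\mathbb R^l$ has a zero.

The use of Brouwer's theorem in Lemma 2 follows the standard existence argument for variational inequalities (Hartman and Stampacchia, 1966). The use of Borsuk–Ulam to compare dimensions in Lemma 3 is familiar from approximation theory (Pinkus, 1985).

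Throughout, $\eta=\varepsilon/2$. For a function $z$ and a nonempty set of states $B$, define

$$
\operatorname{osc}_B z=\max_Bz-\min_Bz,\qquad
\operatorname{mid}_Bz=\tfrac12\left(\max_Bz+\min_Bz\right),
$$

and let $\operatorname{osc}z=\operatorname{osc}_{\mathcal S}z$. The map $\operatorname{mid}_B$ is continuous, odd, and positively homogeneous. On $B$, the function $z$ is within $\frac12\operatorname{osc}_Bz$ of $\operatorname{mid}_Bz$.

We write $c\to c'$ if the pair satisfies the first property of Definition 1. Averaging that property over actions shows that, for $s,t$ in one cluster of $c'$, the vector

$$
\big(R\mathbf 1_A(s)-R\mathbf 1_A(t)\big)_{A\in c}
$$

has L1 norm at most $2\eta$. Its entries sum to zero. Therefore,

$$
c\to c'\quad\Longrightarrow\quad
\operatorname{osc}_B(Ry)\le\eta\operatorname{osc}y
\quad\text{for all }y\in V_c,\ B\in c'. \tag{5}
$$

If $z=Ry$, then $y=z-\gamma Pz$. This gives $\|y\|_\infty\le(1+\gamma)\|z\|_\infty$ and the usual maximum principle:

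$$
\begin{aligned}
y(s)&\ge(1-\gamma)z(s)&&\text{if $s$ maximizes $z$},\\
y(s)&\le(1-\gamma)z(s)&&\text{if $s$ minimizes $z$}.
\end{aligned} \tag{6}
$$

The first lemma restates the separation argument of Lehnert et al. (2022, Lemma 1) for both norms.

**Lemma 1 (Separation).** If $c(s)\ne c(t)$, then $\psi_c(s,a)-\psi_c(t,a)$ has L1 norm at least $2\frac{1-2\gamma}{1-\gamma}$ and L2 norm at least $\sqrt2\,\frac{1-2\gamma}{1-\gamma}$.

*Proof.* Each SF vector is the one-hot vector of its start state plus a nonnegative vector with total mass $\gamma/(1-\gamma)$. The inner product of the difference with $e_{c(s)}-e_{c(t)}$ is therefore at least $2-2\gamma/(1-\gamma)$. Both claims follow from Hölder's inequality. ∎

**Lemma 2 (Recovery).** Suppose $(1+3\gamma)\eta<1$ and $w\to w$. Let $A$ be a set of states with $\operatorname{osc}_B(R\mathbf 1_A)\le\eta$ for every $B\in w$. Then $A$ is a union of clusters of $w$.

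*Proof.* Set

$$
\rho=\frac{\eta}{1+(1-\gamma)\eta},\qquad \alpha=(1-\gamma)\rho.
$$

Then $\rho=\eta(1-\alpha)$, and the hypothesis on $\eta$ is equivalent to

$$
(1+\gamma)\rho<\tfrac12. \tag{7}
$$

In particular, $\alpha<1/2$.

Let $K$ be the set of functions in $V_w$ with values in $[\alpha,1-\alpha]$, and write $y_B$ for the value of $y\in K$ on a cluster $B$. Define a map from $K$ to itself by replacing each $y_B$ with

$$
y_B+\operatorname{mid}_B R(\mathbf 1_A-y)
$$

and clipping the result to $[\alpha,1-\alpha]$. By Brouwer's theorem, this map has a fixed point $y$. With $z=R(\mathbf 1_A-y)$, the fixed point satisfies

$$
\operatorname{mid}_Bz>0\ \Longrightarrow\ y_B=1-\alpha,
\qquad
\operatorname{mid}_Bz<0\ \Longrightarrow\ y_B=\alpha. \tag{8}
$$

By the assumption on $A$ and by (5) applied to $w\to w$, every $B\in w$ satisfies

$$
\operatorname{osc}_Bz\le\eta+\eta(1-2\alpha)=2\rho. \tag{9}
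$$

We claim that $\|z\|_\infty\le\rho$. Suppose the maximum of $z$ exceeds $\rho$ and is attained at $s\in B$. Then $\operatorname{mid}_Bz>0$ by (9), so $y(s)=1-\alpha$ by (8). Consequently,

$$
\mathbf 1_A(s)-y(s)\le\alpha=(1-\gamma)\rho<(1-\gamma)z(s),
$$

which contradicts (6). Similarly, if the minimum of $z$ is below $-\rho$ and is attained at $s$, then $y(s)=\alpha$. This gives $\mathbf 1_A(s)-y(s)\ge-\alpha>(1-\gamma)z(s)$, which again contradicts (6).

The claim and (7) yield $\|\mathbf 1_A-y\|_\infty\le(1+\gamma)\rho<1/2$. Hence $A=\{s:y(s)>1/2\}$, which is a union of clusters of $w$. ∎

**Lemma 3 (Cluster Count).** If $(1+\gamma)\eta<1$ and $c\to c'$, then $|c'|\ge|c|$.

*Proof.* Otherwise, Borsuk–Ulam gives a nonzero $y\in V_c$ with $\operatorname{mid}_B(Ry)=0$ for every $B\in c'$. By (5),

$$
\|y\|_\infty\le(1+\gamma)\|Ry\|_\infty
\le(1+\gamma)\frac\eta2\operatorname{osc}y
\le(1+\gamma)\eta\|y\|_\infty,
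$$

which is a contradiction. ∎

In the next lemma, $c\setminus c'$ is the collection of clusters discarded by a round and $c'\setminus c$ is the collection of clusters it creates.

**Lemma 4 (Lateral Progress).** Suppose $(1+\gamma)\eta<1$, $c\to c'$, and $|c|=|c'|$. For every $B\in c'\setminus c$ there is an $A\in c\setminus c'$ such that either $A\subsetneq B$ or, at every state,

$$
\big(1-(1+\gamma)\eta\big)\,R\mathbf 1_A\le\gamma\eta\,R\mathbf 1_{B\setminus A}. \tag{10}
$$

*Proof.* The discarded and the created clusters partition the same set $X$ into the same number $k$ of parts. These two partitions have no part in common, so $k\ge2$. Fix $B$ and assume that it contains no discarded cluster. We prove (10) in three steps.

**Choosing a test function.** The indicators of the discarded clusters span a space of dimension $k$. By Borsuk–Ulam, this space contains a nonzero $y$ such that $z=Ry$ satisfies $\operatorname{mid}_{B'}z=0$ for each of the $k-1$ created clusters $B'\ne B$.

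The function $y$ is not constant, because $R$ maps nonzero constants to nonzero constants. After rescaling and possibly changing its sign, we may assume that $\operatorname{osc}y=1$ and $\operatorname{mid}_Bz\ge0$.

By (5), we have $|z|\le\eta/2$ on $X\setminus B$ and $z\ge-\eta/2$ on $B$. Since $y$ vanishes outside $X$, (6) shows that a negative minimum of $z$ must be attained in $X$. Thus

$$
z\ge-\eta/2\ \text{ on }\mathcal S,\qquad z\le\eta/2\ \text{ on }X\setminus B. \tag{11}
$$

**Choosing the cluster $A$.** Every discarded cluster contains a state $t\in X\setminus B$. At this state, (11) gives

$$
y(t)=z(t)-\gamma Pz(t)\le(1+\gamma)\eta/2.
$$

Because $y$ is constant on discarded clusters and zero elsewhere, this upper bound holds on all of $\mathcal S$. Since $\operatorname{osc}y=1$, the minimum of $y$ is at most $(1+\gamma)\eta/2-1<0$. It is therefore attained on a discarded cluster $A$, and

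$$
y\le(1+\gamma)\eta/2\ \text{ on }\mathcal S,\qquad
y\le(1+\gamma)\eta/2-1\ \text{ on }A. \tag{12}
$$

**Comparing visits.** Let $u=\max\{z-\eta/2,0\}$ and $g=u-\gamma Pu$. From $u\ge z-\eta/2$ and $u-z=-\min\{z,\eta/2\}$, we obtain

$$
g\le y-\min\{z,\eta/2\}+\gamma\eta/2. \tag{13}
$$

We now bound $g$ at every state.

- On $A$, lines (11)–(13) give $g\le(1+\gamma)\eta-1$.
- Where $z\le\eta/2$, we have $u=0$ and hence $g\le0$.
- Where $z>\eta/2$, line (13) gives $g\le y-(1-\gamma)\eta/2$. By (11), such a state lies either outside $X$ or in $B$. In the first case $y=0$, so $g\le0$. In the second case (12) gives $g\le\gamma\eta$.

Together, these bounds show that

$$
g\le\gamma\eta\,\mathbf 1_{B\setminus A}-\big(1-(1+\gamma)\eta\big)\mathbf 1_A.
$$

The matrix $R$ is nonnegative and $Rg=u\ge0$. Applying $R$ to both sides proves (10). ∎

*Proof of Theorem 1(a) and (b).* If $\varepsilon<2(1-2\gamma)/(1-\gamma)$, then every round is a refinement by Lemma 1. Both claims follow, with $T\le n$. We may therefore assume that $(1+3\gamma)\eta<1$. By Lemma 3, the number of clusters never decreases.

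**Termination for $\eta<1-\gamma$.** Consider a lateral round. If every created cluster strictly contained a discarded cluster, then the created clusters would cover more states than the equally many discarded ones. This is impossible, so (10) holds for some $A$ and $B$.

At a state of $A$, we have $R\mathbf 1_A\ge1$ and $R\mathbf 1_{B\setminus A}\le\gamma/(1-\gamma)$. Hence

$$
1-(1+\gamma)\eta\le\frac{\gamma^2\eta}{1-\gamma},
$$

which is equivalent to $\eta\ge1-\gamma$. For $\eta<1-\gamma$, every round that changes the clustering therefore increases the number of clusters, and $T\le n$.

For $\gamma\le2/3$, both $1/(1+3\gamma)$ and $(1-2\gamma)/(1-\gamma)$ are at most $1-\gamma$. This proves the last sentence of (b).

**Termination in general.** We may now assume $\eta>0$. For a nonempty set $A$, let

$$
m(A)=\max_sR\mathbf 1_A(s)\in\left[1,\frac1{1-\gamma}\right],
$$

and call $\lfloor\log_2m(A)\rfloor\in\{0,\dots,h-1\}$ its *level*. Levels are monotone under inclusion. Since $1-(1+\gamma)\eta>2\gamma\eta$, inequality (10) implies $m(B)\ge2m(A)$, so that $B$ has a strictly higher level than $A$.

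Let $k_l$ be the number of clusters of level $l$ in a clustering, and let $n_l$ be the number of states they contain. Define the clustering's *profile* as

$$
(k_0,-n_0,\ k_1,-n_1,\ \dots,\ k_{h-1},-n_{h-1}).
$$

Consider a lateral round, and let $l$ be the lowest level of a discarded cluster. By Lemma 4, no created cluster has a level below $l$, so the entries for those levels do not change. Moreover, each created cluster of level $l$ strictly contains a discarded cluster of level $l$. Different created clusters contain different discarded clusters, because they are disjoint. Thus either $k_l$ decreases, or $k_l$ stays the same and $n_l$ increases. In both cases the profile decreases lexicographically.

A profile determines the number of clusters. If a profile occurred twice before the run stopped, then all rounds in between would be lateral, contradicting this decrease. There are at most $(n+1)^{2h}$ profiles, so the run stops with $T\le(n+1)^{2h}$.

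**Recovery.** Let $w=c_T$, so that $w\to w$. We show by downward induction on $i$ that $w$ refines $c_i$. This is clear for $i=T$. Suppose $w$ refines $c_{i+1}$, and let $A\in c_i$. By (5), the oscillation of $R\mathbf 1_A$ is at most $\eta$ on each cluster of $c_{i+1}$, and hence on each cluster of $w$. By Lemma 2, $A$ is a union of clusters of $w$. Therefore $w$ refines $c_i$. ∎

*Proof of Corollary 1.* The output does not separate bisimilar states, so $|c_T|\le n$. The reward bound holds because $c_T$ refines $c_1$.

Let $\Phi$ be the matrix with rows $e_{c_T(s)}$, and let $Q$ select one state from each cluster, so that $Q\Phi=I$. Set

$$
\Psi=R\Phi,\qquad F=Q\Psi,\qquad E=\Psi-\Phi F.
$$

In the maximum absolute row sum norm, $c_T\to c_T$ gives $\|E\|\le\varepsilon$. Multiplying $\Psi=\Phi+\gamma P\Psi$ by $Q$ gives

$$
(I-\gamma QP\Phi)F=I+\gamma QPE.
$$

We have $\gamma\varepsilon<1/2$, because $\gamma\varepsilon^*(\gamma)$ is at most $3/8$ for $\gamma\le1/3$ and equals $2\gamma/(1+3\gamma)$ otherwise. Hence $F$ is invertible and

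$$
\|F^{-1}\|\le\frac{1+\gamma}{1-\gamma\varepsilon}\le4.
$$

For $s,t$ in one cluster, let $\sigma=P_a(s,\cdot)-P_a(t,\cdot)$. Then $\gamma\sigma\Psi=\psi_{c_T}(s,a)-\psi_{c_T}(t,a)$, and so

$$
\|\sigma\Phi\|_1=\|(\sigma\Psi-\sigma E)F^{-1}\|_1
\le4\left(\frac\varepsilon\gamma+2\varepsilon\right)\le\frac{12\varepsilon}{\gamma}.
$$

If $\varepsilon=\varepsilon_r=0$, then $c_T$ is a bisimulation that separates no bisimilar states, so $c_T=c^*$. The bound $T\le n$ follows from Theorem 1(b). ∎

## Appendix B: Sharpness of the thresholds

*Proof of Theorem 1(c).* Use the Crossing task and the clusterings $c_1,c_2$ of Section 2.1, and let $D=1+\gamma(1-\delta)$. By (3),

$$
\|\psi_{c_1}(s)-\psi_{c_1}(t)\|_1=\frac{2|1-b|}{D},
\qquad
\|\psi_{c_2}(s)-\psi_{c_2}(t)\|_1=\frac{2b}{D}.
$$

The only cluster of $c_2$ with more than one state is $\{s,t\}$. Thus $c_1,c_2,c_2$ is an $\varepsilon$-run whenever both quantities are at most $\varepsilon$.

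For $\gamma\le1/3$, choose $\delta=1$. Then $D=1$ and $b=\gamma/(1-\gamma)\le1/2$. The larger quantity is $2(1-2\gamma)/(1-\gamma)=\varepsilon^*(\gamma)$.

For $\gamma>1/3$, choose $\delta=(1-\gamma)/(2\gamma)<1$. Then $b=1/2$ and $D=(1+3\gamma)/2$. Both quantities equal $2/(1+3\gamma)=\varepsilon^*(\gamma)$.

In either case the output merges $s$ and $t$, whose rewards are one and zero. ∎

*Proof of Theorem 2.* If $\varepsilon<\varepsilon_2^*(\gamma)$, then every round is a refinement by Lemma 1. SF vectors have at most $n$ entries, so a Euclidean $\varepsilon$-run is also a $\sqrt n\,\varepsilon$-run in the L1 norm. Since $\varepsilon^*(\gamma)>1/2$, Theorem 1 applies when $\varepsilon\le1/(2\sqrt n)$. This proves (a).

For (b), fix $m\ge1$ and $q\in[0,1)$. Consider the following single-action MDP, where $j$ ranges over $1,\dots,m$.

| State | Reward | Next state |
|---|---|---|
| $s$ | 1 | uniform on $x_1,\dots,x_m$ |
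| $t$ | 0 | uniform on $x'_1,\dots,x'_m$ |
| $x_j$ | 0 | $x_j$ with probability $q$, otherwise $u_j$ |
| $x'_j$ | 1 | $x'_j$ with probability $q$, otherwise $u_j$ |
| $u_j$ | $j+1$ | $u_j$ |

Any two states differ in their reward or in the distribution of their next reward, so $n=3m+2$. The visits to each $u_j$ cancel in the SF difference of $s$ and $t$. With $b=\gamma/(1-\gamma q)$, every clustering therefore satisfies

$$
\psi_c(s)-\psi_c(t)=e_{c(s)}-e_{c(t)}+\frac bm\sum_{j=1}^m\big(e_{c(x_j)}-e_{c(x'_j)}\big).
$$

Let $c_1$ be the reward clustering, and let $c_2$ consist of $\{s,t\}$ and singletons. The Euclidean norm of this difference is $\sqrt2\,|1-b|$ for $c_1$ and $b\sqrt{2/m}$ for $c_2$.

As $q$ ranges over $[0,1)$, $b$ ranges over $[\gamma,\gamma/(1-\gamma))$. The infimum of $\sqrt2\,|1-b|$ over this interval is $\varepsilon_2^*(\gamma)$. Given $\varepsilon>\varepsilon_2^*(\gamma)$, we can thus choose $q$ and then $m$ so that both norms are at most $\varepsilon$. Then $c_1,c_2,c_2$ is a Euclidean $\varepsilon$-run whose output merges $s$ and $t$.

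For $\gamma>1/2$, the choice $q=(1-\gamma)/\gamma$ gives $b=1$. The two norms are then $0$ and $\sqrt{2/m}$, which proves the last claim. ∎
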